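# Counting Linear Periods: Sharp Limits of Per-Parameter Speculation for Gradient Descent on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedSU saves communication in federated learning by replaying a parameter's last update while that parameter moves linearly. Its savings depend on how many linear periods a trajectory contains. We determine the worst case for $T$ rounds of exact gradient descent on a $\beta$-smooth convex loss with step size $\eta\le1/\beta$. Let $\tau=\eta\beta T$, and let the tolerance on each update be $\delta$ times the root-mean-square initial update. For fixed $\delta$, growing $\tau$ and sufficiently many parameters, the worst-case number of linear periods per parameter is $(1+o(1))\ln^2\tau/(\pi^2\delta^2)$, attained by Huber regression. For least squares it is $(1+o(1))(\ln\ln\tau)^2/(\pi^2\delta^2)$. The lower bounds hold even for schemes that know the future. On convex losses, any code that conveys the updates to this tolerance needs $\Omega(\ln^3\tau/\delta^2)$ bits per parameter in the worst case. When $\tau\ge T^{\Omega(1)}$, quantized replay matches this bound, provided that its encoder sees the true updates. Our main tool extends the variational Rademacher–Menshov inequality from orthogonal series to gradient descent, with the optimal leading constant.**

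## I. Introduction

Federated Learning (FL) [1] trains a shared model over slow links, so much effort has gone into transmitting less. Sparsification methods such as CMFL [2] and APF [3] omit updates that matter little. FedSU, proposed by Yu et al. [4], also omits updates that can be predicted. Its authors observe that individual parameters follow nearly straight lines for long periods, and they replay the last synchronized update during each such period.

However, the evidence for this linear pattern is empirical, and it does not show how much room for improvement remains. Every change of slope costs a synchronization, however good the linearity diagnosis is. We therefore ask how many linear periods a parameter can have, and whether a more elaborate predictor could do substantially better than replay.

There are two challenges. First, each parameter may change slope at its own times, so bounds on the norm of the whole update say little about the count. Second, a hard example must make almost every parameter oscillate while keeping the loss convex.

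For the first challenge, we show that convexity makes the second-order parameter differences behave like orthogonal vectors under every exponential moving average (EMA). Combining EMAs of all time scales then bounds the number of periods. For the second, we give each parameter a train of logarithmic peaks at random times, and realize these peaks by regression with orthogonal samples. Table I summarizes the results.

**TABLE I:** Worst-case cost per parameter for exact gradient descent, with fixed $\delta$, $\tau=\eta\beta T\to\infty$ and sufficiently large dimension.

| Loss | Quantity | Worst case | Theorems |
|---|---|---|---|
| Smooth convex | Linear periods | $(1+o(1))\ln^2\tau/(\pi^2\delta^2)$ | 1, 4 |
| Convex quadratic | Linear periods | $(1+o(1))(\ln\ln\tau)^2/(\pi^2\delta^2)$ | 2, 4 |
| Smooth convex, $\tau\ge T^{\Omega(1)}$ | Bits, best code | $\Theta(\ln^3T/\delta^2)$ | 3, 5 |

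In this setting, replay triggered by the true updates is asymptotically within a factor of 4 of the worst-case optimum in synchronizations. After quantization, it is within a constant factor of the worst-case optimum in bits when $\tau\ge T^{\Omega(1)}$.

## II. Background

### A. Speculative Updating Basics

Let the global loss $F:\mathbb R^d\to\mathbb R$ be convex with a $\beta$-Lipschitz gradient. The individual client losses are unrestricted. As in the analysis of [4], each round has one iteration. We use exact gradients, so uncompressed training is
$$x_{k+1}=x_k-\eta g_k,\qquad g_k=\nabla F(x_k),\qquad k\ge0.$$
We call $g_k$ the *update* and study rounds $0,\dots,T$. Throughout,
$$a=\eta\beta\in(0,1],\qquad \tau=aT\ge3,\qquad \sigma=\|g_0\|>0,\qquad \Delta=\delta\sigma/\sqrt d .$$
Superscripts index parameters. The letter $C$ denotes an absolute constant whose value may change.

A *linear period* of parameter $j$ is an interval of rounds on which $g_k^j$ stays within $\Delta$ of some constant. Let $N_j$ be the least number of linear periods that partition $\{0,\dots,T\}$, and let $\bar N=\frac1d\sum_jN_j$.

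A scheme is *faithful* if its outputs satisfy $|\hat g_k^j-g_k^j|\le\Delta$ for all $j$ and $k\le T$. It is *speculative* if it sets or changes $\hat g^j$ only when it synchronizes parameter $j$. The best faithful speculative scheme with knowledge of the future synchronizes parameter $j$ exactly $N_j$ times. Its sparsification ratio is $1-\bar N/(T+1)$.

**Scope.** Faithfulness formalizes the aim in [4] of preserving the uncompressed trajectory. It differs from FedSU's runtime test, which thresholds an accumulated relative error. Our upper bounds concern the uncompressed run. They do not charge for detecting mispredictions across clients, nor do they model the effect of prediction errors on later gradients. Our lower bounds apply to faithful schemes however they operate internally.

### B. Prior Arts and Their Limitations

FedSU [4] supports the linear pattern by measurements and by an appeal to smoothness. LAG [5] also reuses old gradients, and its analysis concerns convergence rates. Gupta et al. [6] bound the path length of gradient descent. None of these counts the slope changes of individual parameters. The standard estimate in Eq. (2) below, combined with Cauchy–Schwarz, gives only $\bar N=O(1+\sqrt\tau/\delta)$.

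The closest results come from the theory of orthogonal series. The Rademacher–Menshov inequality bounds the maximal partial sum of $n$ orthogonal functions with a loss of $O(\ln n)$. Menshov's example, based on the Hilbert matrix, shows that this loss is necessary [7]. The inequality is tied to triangular truncation of matrices [8], whose norm is asymptotic to $(\ln n)/\pi$ [9]. Lewko and Lewko [10] strengthened the maximum to the square variation, with an unspecified constant. These results require orthogonal increments, which gradient sequences generally lack.

For linear operators, jump inequalities without logarithmic loss hold under hypotheses such as positivity preservation [11], [12]. General positive semidefinite contractions can inherit Menshov's counterexample [13], and iterated logarithms govern the pointwise ergodic theory of normal operators [14]. Our least-squares result is a finite-horizon relative of that work, with an exact constant. The spectral arguments used there do not apply to nonquadratic losses.

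**Objective.** We seek a square-variation inequality for all smooth convex losses, together with examples that attain it at every fixed tolerance.

## III. Motivation

### A. Smoothness Alone Does Not Give a Linear Pattern

Let $\nu=\sigma/(3\sqrt d)$, and consider the nonconvex loss $\sum_j f(x^j)$ with $f'(y)=-\nu(2+\cos(\beta y/\nu))$. It is $\beta$-smooth, and its gradient norm never exceeds $\sigma$. Start at $0$ with $a\le1/2$.

The phase $\beta x^j_k/\nu$ advances by between $a$ and $3/2$ per round. In every revolution it therefore visits both arcs $\{\cos\ge1/2\}$ and $\{\cos\le-1/2\}$, on which the updates differ by at least $\nu$. For $\delta<1/6$, every parameter has $\Omega(\tau)$ linear periods. A logarithmic bound must use more than smoothness.

### B. Insight and Challenges

Write $w_k=g_k-g_{k+1}$ and $E_k=\|g_k\|^2$. Up to the factor $\eta$, $w_k$ is the second-order parameter difference that FedSU smooths with an EMA.

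Suppose that the $w_k$ were orthogonal with total energy $\sigma^2$. An EMA with decay $\theta$ would then have total energy $\frac{1-\theta}{1+\theta}\sigma^2$. Our insight is that convexity enforces this same upper bound for every $\theta$, without any orthogonality.

**Challenges.** An EMA examines one time scale, whereas a slope change can build up across all scales between $1/a$ and $T$. We must combine these scales without losing a constant factor. We must then construct trajectories that use all of them.

## IV. Solution

We first prove the EMA bound, then convert it into a square-variation bound, and finally count periods.

### A. Energy of Second-Order Differences

Call a sequence $(g_k)_{k\ge0}$ in $\mathbb R^d$ *admissible* if
$$\sum_{i=k+1}^{l}\|g_k-g_i\|^2\le\sum_{i=k+1}^{l}(E_k-E_i)\qquad\text{for all }k<l.\tag{1}$$
Taking $l=k+1$ shows that $E_k$ is nonincreasing and that $\sum_k\|w_k\|^2\le\sigma^2$.

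**Lemma 1. (Admissibility)** *The updates of gradient descent are admissible, and*
$$\sum_{k\ge0}\|w_k\|^2\le a\sigma^2.\tag{2}$$

*Proof.* Every $\beta$-smooth convex function satisfies [15, Thm. 2.1.5]
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac1{2\beta}\|\nabla F(y)-\nabla F(x)\|^2.\tag{3}$$
Since $1/\beta\ge\eta$, this gives
$$F(x_l)-F(x_k)\ge-\eta\sum_{i=k}^{l-1}\langle g_k,g_i\rangle+\tfrac\eta2\|g_k-g_l\|^2,$$
$$F(x_i)-F(x_{i+1})\ge\eta\langle g_{i+1},g_i\rangle+\tfrac\eta2\|w_i\|^2=\tfrac\eta2(E_i+E_{i+1}).$$
Add the first inequality to the second ones for $k\le i<l$. The function values cancel, and the identity $E_i-2\langle g_k,g_i\rangle=\|g_k-g_i\|^2-E_k$ yields Eq. (1).

Adding Eq. (3) for both orders of $x_k$ and $x_{k+1}$ gives
$$\|w_k\|^2\le a\langle w_k,g_k\rangle=\tfrac a2\big(E_k-E_{k+1}+\|w_k\|^2\big).$$
Hence $\|w_k\|^2\le a(E_k-E_{k+1})$, which sums to Eq. (2). □

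Let $\mu$ be the uniform probability measure on $[-\pi,\pi]$. Write $\widehat w(\omega)=\sum_kw_ke^{-ik\omega}$ and $s=s(\omega)=2|\sin(\omega/2)|$.

**Lemma 2. (EMA Bound)** *For an admissible sequence and $\theta\in(0,1)$, the EMA $y_k=\theta y_{k-1}+(1-\theta)w_k$ with $y_{-1}=0$ satisfies $\sum_k\|y_k\|^2\le\frac{1-\theta}{1+\theta}\sigma^2$. Moreover, for every $r>0$,*
$$\int\frac{\|\widehat w\|^2}{s^2+r^2}\,d\mu\le\frac{\sigma^2}{2r}.\tag{4}$$

*Proof.* Set $g_k=g_0$ for $k<0$, which preserves Eq. (1). Multiply Eq. (1) by $(1-\theta)\theta^{l-k}$, and sum over $l>k$ and then over $k\in\mathbb Z$. We obtain
$$\sum_{m\ge1}\theta^m\sum_k\|g_k-g_{k+m}\|^2\le\sum_{m\ge1}\theta^m\sum_k(E_k-E_{k+m})\le\sum_{m\ge1}m\theta^m\sigma^2=\frac{\theta\sigma^2}{(1-\theta)^2}.$$
By Plancherel's identity,
$$\sum_k\|g_k-g_{k+m}\|^2=\int\frac{2-2\cos m\omega}{s^2}\|\widehat w\|^2d\mu.$$
Put $r=(1-\theta)/\sqrt\theta$, which ranges over $(0,\infty)$. Summing a geometric series gives
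$$\sum_{m\ge1}\theta^m(2-2\cos m\omega)=\frac{1+\theta}{1-\theta}\cdot\frac{s^2}{s^2+r^2}.$$
The integral in Eq. (4) is therefore at most $\theta\sigma^2/(1-\theta^2)\le\sigma^2/(2r)$. The EMA has squared frequency response $r^2/(s^2+r^2)$, so its energy is at most $r^2\theta\sigma^2/(1-\theta^2)=\frac{1-\theta}{1+\theta}\sigma^2$. □

### B. Square Variation of Individual Parameters

For a scalar sequence $f$, define the seminorm $V$ by
$$V(f)^2=\max\sum_{i=1}^p(f_{t_i}-f_{t_{i-1}})^2,$$
where the maximum is over all $p$ and all $0\le t_0<\dots<t_p\le T$. In the next lemma, each parameter chooses its own maximizing times.

**Lemma 3. (Variation Inequality)** *If an admissible sequence satisfies Eq. (2) with $a\le1$ and $\tau=aT\ge1$, then*
$$\sum_jV(g^j)^2\le\frac4{\pi^2}(\ln\tau+C)^2\sigma^2.\tag{5}$$

*Proof.* Define
$$\Psi=(s^2+T^{-2})^{-1/2}+\frac1a,\qquad D_j=\int\Psi\,|\widehat{w^j}|^2d\mu .$$
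For every finitely supported real sequence $A$, Cauchy–Schwarz gives
$$\langle A,w^j\rangle^2\le D_j\int\frac{|\widehat A|^2}{\Psi}\,d\mu.\tag{6}$$
We bound the two factors separately.

*The first factor.* We have
$$(s^2+T^{-2})^{-1/2}=\frac2\pi\int_0^\infty\frac{dy}{s^2+T^{-2}+y^2}\le\frac2\pi\int_0^a\frac{dy}{s^2+T^{-2}+y^2}+\frac1a .$$
Apply Eq. (4) with $r^2=T^{-2}+y^2$, and apply Eq. (2) to the constant terms. This yields
$$\sum_jD_j\le\frac{\sigma^2}\pi\int_0^a\frac{dy}{\sqrt{T^{-2}+y^2}}+2\sigma^2\le\frac{\sigma^2}{\pi}(\ln\tau+C).\tag{7}$$

*The second factor.* Let $\Phi=a(1-e^{-s/a})$. Then
$$\frac1\Psi\le\frac1T+\frac{as}{a+s}\le\frac1T+\Phi,\qquad\Phi\le\min(s,a).\tag{8}$$
The expansion $s=\frac4\pi-\frac8\pi\sum_{m\ge1}\frac{\cos m\omega}{4m^2-1}$ shows that $e^{-s/a}$ has nonnegative Fourier coefficients. They sum to its value at $0$, which is $1$. Thus $\Phi=\sum_{m\ge1}\gamma_m(2-2\cos m\omega)$ with $\gamma_m\ge0$, and
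$$Q(A):=\int\Phi|\widehat A|^2d\mu=\sum_{k<l}\gamma_{l-k}(A_k-A_l)^2 .$$

The function $\rho=\min(s,a)/s^2$ decreases on $(0,\pi]$. On this range $s\ge2\omega/\pi$ and $1/s\le1/\omega+1$. Splitting the integral at $a$ gives
$$\int_{1/T}^\pi\rho\,d\omega\le\ln\tau+C.\tag{9}$$
For an interval $I$ of length $m\le T$, we deduce that
$$Q(\mathbf 1_I)\le\frac1\pi\int_0^\pi\rho\,(2-2\cos m\omega)\,d\omega\le\frac2\pi\ln\tau+C .$$
Indeed, the integrand is at most $m^2\omega$ on $[0,1/m]$. On $[1/m,\pi]$, the second mean value theorem bounds the cosine term by $4\rho(1/m)/m\le2\pi$, and Eq. (9) bounds the other term.

Now take $A=\sum_i\alpha_i\mathbf 1_{I_i}$, where $I_i=[t_{i-1},t_i)$ and $\sum_i\alpha_i^2=1$. At most two of these intervals contribute to any difference $A_k-A_l$. Therefore
$$Q(A)\le2\sum_i\alpha_i^2Q(\mathbf 1_{I_i})\le\frac4\pi\ln\tau+C .$$
Also $\|A\|_2^2\le T$ and $\langle A,w^j\rangle=\sum_i\alpha_i(g^j_{t_{i-1}}-g^j_{t_i})$. Maximizing Eq. (6) over the $\alpha_i$ and $t_i$ gives $V(g^j)^2\le\frac4\pi(\ln\tau+C)D_j$. Summing with Eq. (7) completes the proof. □

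### C. Period Analysis

**Theorem 1. (Convex Losses)** *For every $\beta$-smooth convex loss, every dimension and every $\delta>0$,*
$$\bar N\le1+\frac{(\ln\tau+C)^2}{\pi^2\delta^2}.$$

*Proof.* Partition the rounds greedily into maximal intervals on which $g^j$ has oscillation at most $2\Delta$. For each interval except the last, the first value after it differs by more than $2\Delta$ from some value inside it. These differences span nonoverlapping time intervals, so
$$N_j\le1+\frac{V(g^j)^2}{4\Delta^2}.\tag{10}$$
Average over $j$ and apply Lemmas 1 and 3. □

For quadratic losses, we can apply Lemma 3 on a logarithmic time scale. We use the standard split into long and short variations [16].

**Theorem 2. (Quadratic Losses)** *If the loss is also quadratic, then*
$$\bar N\le1+\frac{(\ln\ln\tau+C)^2}{\pi^2\delta^2}.$$

*Proof.* Each eigencomponent of $g_k$ is $(1-\lambda)^k$ times its initial value, for some $\lambda\in[0,a]$. Since $(p-q)^2\le p^2-q^2$ for $p\ge q\ge0$, we have $\|g_k-g_l\|^2\le E_k-E_l$ whenever $k<l$. Hence every subsequence is admissible.

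Let $\ell=\lceil1/a\rceil$, $k_0=0$, and $k_m=2^{m-1}\ell$ for $m\ge1$. Then $k_n\ge T$ for $n=\lceil\log_2\tau\rceil+1$. Write $g_k=\tilde g_k+e_k$, where $\tilde g_k=g_{k_m}$ on the block $k_m\le k<k_{m+1}$. Lemma 3, applied to $(g_{k_m})$ with $1$ in place of $a$ and horizon $n$, gives
$$\Big(\sum_jV(\tilde g^j)^2\Big)^{1/2}\le\frac2\pi(\ln n+C)\sigma .$$

Let $v_m^j=\sum_{k_m\le k<k_{m+1}}|w_k^j|$. The sequence $e^j$ vanishes at every $k_m$, and its total variation on $[k_m,k_{m+1}]$ is at most $2v_m^j$. Any increment of $e^j$ is thus a sum of at most two increments, each within one such interval. It follows that $V(e^j)^2\le8\sum_m(v^j_m)^2$.

The block containing $k$ has length at most $\ell+k$. Cauchy–Schwarz gives
$$\sum_{j,m}(v_m^j)^2\le\sum_k(\ell+k)\|w_k\|^2\le\sigma^2\sup_{0\le\lambda\le a}\sum_k(\ell+k)\lambda^2(1-\lambda)^{2k}\le(\ell a+1)\sigma^2\le3\sigma^2 .$$
By the triangle inequality, $\sum_jV(g^j)^2\le\frac4{\pi^2}(\ln\ln\tau+C)^2\sigma^2$. Now apply Eq. (10). □

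## V. Implementation

**Overview.** Attaining $N_j$ may require knowledge of future updates. Algorithm 1 uses only the present one. It keeps FedSU's predictor, the last synchronized update, and refreshes it whenever the tolerance is violated.

**Algorithm 1** Replay for parameter $j$ in round $k$

1. If $k>0$ and $|g_k^j-\hat g_{k-1}^j|\le\Delta$, keep $\hat g_k^j=\hat g_{k-1}^j$ and send nothing.
2. Otherwise set $\hat g_k^j=g_k^j$ and send it. The *quantized* variant instead uses the multiple of $\Delta$ nearest to $g_k^j$.

**Theorem 3. (Cost of Replay)** *Both variants are faithful. On a $\beta$-smooth convex loss, the exact variant averages at most $1+4(\ln\tau+C)^2/(\pi^2\delta^2)$ synchronizations per parameter. The quantized variant can be encoded online with $O\big(d(1+\ln^2\tau/\delta^2)\ln T\big)$ bits in total.*

*Proof.* Faithfulness is immediate. In the exact variant, the true values at consecutive synchronizations differ by more than $\Delta$. There are thus at most $1+V(g^j)^2/\Delta^2$ synchronizations, and Lemma 3 gives the first bound.

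In the quantized variant these values differ by some $z>\Delta/2$. The change in $\hat g^j/\Delta$ is an integer of magnitude at most $z/\Delta+1$, so signed unary coding takes $O(z^2/\Delta^2)$ bits. The initial values take $O(d+d/\delta)$ bits. By Lemma 3, the number of synchronizations and the number of value bits are both $O(d(1+\ln^2\tau/\delta^2))$.

Number the $d(T+1)$ pairs $(k,j)$ in time order. Identify each synchronized pair by its gap $G$ from the previous one, using at most $2\log_2G+1$ bits [17]. There are at least $d$ such pairs, so the average gap is at most $T+1$. By concavity, each pair costs $O(\ln T)$ bits on average. □

## VI. Worst-Case Evaluation

We now show that these guarantees are tight in the senses stated in Table I. Throughout this section $\delta$ is fixed and $\tau\to\infty$. All $o(1)$ terms are uniform in $a$ and in the permitted dimensions.

### A. Instance Setup

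**Loss setup.** Regression with orthogonal samples can fit one sample at a time, so that its update runs through the tail sums of an orthogonal series.

**Lemma 4. (Realization)** *Let $z_0,\dots,z_{n-1}\in\mathbb R^d$ be orthogonal, each of norm $\gamma=\sigma/\sqrt n$. Suppose that (i) $n=\lfloor\tau/2\rfloor$ or (ii) $n=\lfloor\log_2\tau\rfloor$. There are a $\beta$-smooth convex loss and rounds $k_0<\dots<k_{n-1}\le T$ such that gradient descent from $0$ has $g_k=\sum_ip_i(k)z_i$, where $p_i(0)=1$ and*
$$\sum_i\big|p_i(k_m)-\mathbf 1[i\ge m]\big|\le5\qquad\text{for every }m.$$
*The loss is Huber regression in case (i) and least squares in case (ii). The rounds $k_m$ do not depend on the $z_i$.*

*Proof.* Let $\ell=\lceil1/a\rceil$, so that $1\le a\ell\le2$.

(i) Let $H$ be the Huber function whose derivative at $y$ is $\beta y$ clipped to $[-\gamma,\gamma]$. Take
$$F(x)=\sum_iH\big(\langle z_i,x\rangle/\gamma+\gamma/\beta+\eta\gamma i\ell\big),\qquad k_m=m\ell .$$
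By orthogonality, $F$ is $\beta$-smooth and the residuals evolve independently. Residual $i$ falls by $\eta\gamma$ per round until round $i\ell$, and then contracts by the factor $1-a$ per round. Thus $p_i(k)=1$ for $k\le i\ell$, and $p_i(k)=(1-a)^{k-i\ell}$ afterwards. The required sum is at most $\sum_{t\ge1}e^{-t}<1$.

(ii) Let $\beta_i=2^{-i}\beta$, and take
$$F(x)=\sum_i\frac{\beta_i}2\big(\langle z_i,x\rangle/\gamma+\gamma/\beta_i\big)^2,\qquad k_m=2^m\ell .$$
Then $p_i(k)=(1-2^{-i}a)^k$. For $i\ge m$ we have $1-p_i(k_m)\le2^{1+m-i}$. For $i<m$ we have $p_i(k_m)\le\exp(-2^{m-i})$. These bounds sum to at most $5$. □

**Data setup.** Our peaks use a tapered Hilbert kernel, following the idea of Menshov's example [7]. For large $n$, let $M=\lfloor n/\ln^{10}n\rfloor$ and define
$$u_0=0,\qquad u_t=\frac{(1-|t|/M)_+}{\pi t}\quad(t\ne0),\qquad\varphi(t)=\sum_{i\ge t}u_i .$$
Up to a factor of modulus one, $\widehat u$ is a Fejér mean of the sawtooth $(\pi-\omega)/\pi$ on $(0,2\pi)$. Hence $|\widehat u|\le1$. The sequence $u$ sums to zero, and $\varphi(t)=\varphi(1-t)$. Estimating harmonic sums gives
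$$h:=\varphi(0)=(1-o(1))\frac{\ln n}\pi,\qquad 0\le\varphi(t)\le\frac{\ln n}{2\pi}+1\quad\text{for }|t|\ge\sqrt n.\tag{11}$$

Given an integer $1\le B\le\ln^3n$, let $q=\lfloor n/B\rfloor$. For $0\le b<B$, block $b$ is $\{bq,\dots,(b+1)q-1\}$. Removing its first and last $M$ indices leaves $R=q-2M=(1-o(1))n/B$ possible *centers*. A *layout* chooses one center $c_{j,b}$ in every block $b$ for every parameter $j\le d-n$.

**Lemma 5. (Orthogonal Completion)** *Fix $\varepsilon\in(0,1)$, let $n$ be sufficiently large, and let $d\ge n\ln^2n$. For at least half of all layouts, there are orthogonal vectors $z_0,\dots,z_{n-1}\in\mathbb R^d$ of norm $\sigma/\sqrt n$ with*
$$z_i^j=\kappa\sum_b(-1)^bu_{i-c_{j,b}}\quad(j\le d-n),\qquad\kappa=\frac{\sigma}{(1+\varepsilon)\sqrt{dB}} .$$

*Proof.* Choose the centers independently and uniformly. Let $\xi\in\mathbb R^n$ be the row with entries $\sum_b(-1)^bu_{i-c_{j,b}}$ for one parameter $j$. Each summand is supported in its own block, so $\|\xi\|^2\le B$.

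Convolution with $u$ is a contraction. For a unit vector $v$, the contribution of block $b$ to $\langle\xi,v\rangle$ therefore has second moment at most $\|v|_b\|^2/R$, where $v|_b$ is the restriction of $v$ to that block. By independence, $\operatorname{Var}\langle\xi,v\rangle\le1/R$.

Within a block, each entry of $\mathbb E\xi$ is $\pm1/R$ times a sum of $u$ over an interval, so its magnitude is at most $h/R$. For all but at most $4M$ entries per block, that interval contains the support of $u$ and the entry vanishes. Consequently,
$$\|\mathbb E\,\xi\xi^\top\|\le\frac1R+\frac{4MBh^2}{R^2}=(1+o(1))\frac Bn .$$

We use the matrix Chernoff bound [18, Thm. 1.1]. If $X_j$ are independent positive semidefinite $n\times n$ matrices with $\|X_j\|\le B$ and $\|\sum_j\mathbb EX_j\|\le m$, then
$$\Pr\Big[\big\|\textstyle\sum_jX_j\big\|\ge(1+\varepsilon)m\Big]\le n\,e^{-\varepsilon^2m/(3B)} .$$
The form with an upper bound $m$ follows from the usual one by adding deterministic summands.

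Let $\Xi$ be the matrix of all $d-n$ rows. Take $m=(1+\varepsilon)dB/n$ and $\Lambda=(1+\varepsilon)m$. Then $\Xi^\top\Xi\preceq\Lambda I$ except with probability at most $ne^{-\varepsilon^2\ln^2n/3}<1/2$. When this holds, append the $n$ rows of $(\Lambda I-\Xi^\top\Xi)^{1/2}$ to $\Xi$ and multiply by $\kappa$. The resulting columns are orthogonal, with squared norm $\kappa^2\Lambda=\sigma^2/n$. □

Call these layouts *good*, and apply Lemma 4 to one of them. Then $\|g_0\|=\sigma$. Since $|z_i^j|\le\kappa/\pi$ for $j\le d-n$, and each block sums to zero,
$$\big|g^j_{k_m}-(-1)^b\kappa\,\varphi(m-c_{j,b})\big|\le2\kappa\qquad\text{for }j\le d-n\text{ and }m\text{ in block }b.\tag{12}$$

### B. Number of Linear Periods

**Theorem 4. (Matching Examples)** *If $d\ge\tau\ln^2\tau$, there is a $\beta$-smooth Huber regression loss on which a $1-o(1)$ fraction of the parameters have*
$$N_j\ge(1-o(1))\frac{\ln^2\tau}{\pi^2\delta^2}.$$
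*If $d\ge\ln^2\tau$, there is a $\beta$-smooth least-squares loss on which a $1-o(1)$ fraction have*
$$N_j\ge(1-o(1))\frac{(\ln\ln\tau)^2}{\pi^2\delta^2}.$$

*Proof.* Take $n$ from the corresponding case of Lemma 4. For large $\tau$ we have $d\ge n\ln^2n$, and in particular $n=o(d)$. Fix $\varepsilon\in(0,1)$ and choose a good layout with
$$B=\left\lfloor\Big(\frac{(1-\varepsilon)\ln n}{(1+\varepsilon)\pi\delta}\Big)^2\right\rfloor .$$
Then $\kappa\ge\pi\Delta/((1-\varepsilon)\ln n)$, so $\kappa(h-2)>\Delta$ for large $n$.

By Eq. (12), each parameter $j\le d-n$ satisfies $(-1)^bg^j_{k_m}>\Delta$ at $m=c_{j,b}$. Consecutive peaks differ by more than $2\Delta$ and cannot share a linear period. Hence $N_j\ge B$. Since $\varepsilon$ is arbitrary, both claims follow. □

**Accumulated errors.** The convex lower bound does not rely on short spikes. In Lemma 4(i), take any integer $\ell\ge1/a$ with $a\ell=\tau^{o(1)}$, and let $n=\lfloor T/\ell\rfloor$. The sum in that lemma is then at most $2$ throughout the $\ell$ rounds ending at $k_m$. Each peak thus lasts $\ell$ rounds, while $\ln n=(1-o(1))\ln\tau$. A scheme whose average error over every $\ell$-round window is at most $\Delta$ in magnitude must still change the sign of its prediction $B-1$ times.

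### C. Communication Volume

Theorem 4 leaves room for higher-order predictors, or for joint coding across parameters. We next bound all such methods. A *code* may compute a bit string from $F$ in any way. The receiver must produce $(\hat g_k)_{k\le T}$ from that string, shared randomness, and the public quantities $d,T,\eta,\beta,\sigma,\delta,x_0$. The string could, for example, be the full transcript of an interactive protocol.

**Theorem 5. (Limit of All Codes)** *Let $d\ge\tau\ln^2\tau$, and let $\tau$ be sufficiently large in terms of $\delta$. Suppose that a code uses at most $S$ bits and is faithful with probability at least $2/3$ on every $\beta$-smooth Huber regression loss. Then $S=\Omega(d\ln^3\tau/\delta^2)$.*

*Proof.* Use Lemma 4(i), and Lemma 5 with $\varepsilon=0.1$ and $B=\lfloor\ln^2n/(400\delta^2)\rfloor$. Then $\kappa\ge18\Delta/\ln n$.

Suppose that two good layouts have $|c_{j,b}-c'_{j,b}|\ge\sqrt n$ for some $j$ and $b$. By Eqs. (11) and (12), their values of $g^j_{k_m}$ at $m=c_{j,b}$ differ by at least
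$$\kappa\Big(h-\frac{\ln n}{2\pi}-5\Big)\ge(1-o(1))\frac9\pi\Delta>2\Delta .$$
No output is faithful for both. One output therefore serves at most $(2\sqrt n+1)^{B(d-n)}$ good layouts.

There are at least $\frac12R^{B(d-n)}$ good layouts. By averaging, we can fix the randomness so that the code succeeds on at least two thirds of them. It then has fewer than $2^{S+1}$ outputs, so
$$2^{S+1}\ge\frac13\Big(\frac R{2\sqrt n+1}\Big)^{B(d-n)}\ge\frac13\,n^{B(d-n)/3}.$$
Taking logarithms proves the claim. □

Theorems 3 and 5 match up to a constant factor whenever $\tau\ge T^{\Omega(1)}$. This covers constant step sizes, as well as step sizes of order $1/\sqrt T$ as considered in [4].

### D. Per-Parameter Gradient Bounds

Assumption 2 of [4] uses one constant for two quantities: the bound on the squared gradient norm, and the sum of the squared per-parameter bounds. Along gradient descent, the first can be taken to be $\sigma^2$. Our tools determine how much larger the second may have to be.

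**Theorem 6. (Gradient Envelope)** *For every $\beta$-smooth convex loss,*
$$\sum_j\max_{k\le T}(g_k^j)^2\le\frac{(\ln\tau+C)^2}{\pi^2}\,\sigma^2 .$$
*If $d\ge\tau\ln^2\tau$, Huber regression attains this bound up to a factor of $1-o(1)$.*

*Proof.* Let $\bar g=\frac1T\sum_{l=T+1}^{2T}g_l$, so that $\|\bar g\|\le\sigma$. For $k\le T$ we have $g_k^j-\bar g^j=\langle A,w^j\rangle$, where $A=\frac1T\sum_{l=T+1}^{2T}\mathbf 1_{[k,l)}$. This sequence satisfies
$$\|A\|_2^2\le2T,\qquad|\widehat A|\le2T,\qquad s|\widehat A|\le1+\frac2{Ts}.$$
Use the second bound for $|\omega|\le1/T$ and the third elsewhere. Eqs. (8) and (9), together with $\rho\le1/s$, give
$$\int\frac{|\widehat A|^2}\Psi\,d\mu\le C+\frac1\pi\int_{1/T}^\pi\rho\Big(1+\frac2{Ts}\Big)^2d\omega\le\frac{\ln\tau+C}\pi .$$
By Eqs. (6) and (7), $\sum_j\max_k(g_k^j-\bar g^j)^2\le(\ln\tau+C)^2\sigma^2/\pi^2$. The triangle inequality gives the upper bound.

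For the example, use Lemma 4(i) with $B=1$. By Eq. (12), the sum is at least
$$(d-n)\kappa^2(h-2)^2=(1-o(1))\frac{\sigma^2\ln^2\tau}{(1+\varepsilon)^2\pi^2},$$
and $\varepsilon$ is arbitrary. □

## VII. Conclusion

We determined the worst-case number of linear periods per parameter, including its leading constant, for exact gradient descent on smooth convex and convex quadratic losses in high dimension. Convexity guarantees the linear pattern that FedSU exploits, whereas smoothness alone does not. When $\tau\ge T^{\Omega(1)}$, no faithful code improves on the worst-case volume of quantized replay by more than a constant factor. We leave open the best leading constant for online speculation, which lies between $1/\pi^2$ and $4/\pi^2$, and the dependence on the dimension when $d\ll\tau$.
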